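# NEURAL NETS AND SHARED EVIDENCE

Claude

*Autonomous unpublished manuscript*

Whittle (1991) evaluated the memory capacity of a randomly connected antiphon under efficient inference, when a fixed number $s$ of its processing nodes are excited. We give a short proof, valid for arbitrary output distributions, in which the members of a pattern share its likelihood ratio by taking turns in random order. No comparison of conditional informations is needed. If $s$ is allowed to grow and the connection probability is $\lambda/s$, with $\lambda$ fixed, the same test attains every rate below the Poisson-input capacity with polynomially many processing nodes.

**1. Memory: Joint and individual tests.** The idea behind this paper is that a compound hypothesis is most easily tested by requiring each of its components to earn an equal share of the evidence. Every false component then incurs the same penalty, whatever company it keeps.

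We apply the idea to the *antiphon* of Whittle (1991). This has $M$ processing nodes and $N$ sensory nodes, joined by a binary matrix $A=(a_{jk})$. The entries are independent, and equal 1 with probability $\theta$ and 0 with probability $\phi=1-\theta$. We call the $j$th row the *word* of node $j$, and its entries *letters*.

A *pattern* is a set of $s$ processing nodes. The stored pattern $S$ is uniformly distributed over the $\binom Ms$ possibilities, independently of $A$. The $k$th sensory node receives the input

$$u_k=\sum_{j\in S}a_{jk}$$

and emits an output $y_k$. Given $A$ and $S$, the outputs are independent, with densities $p(y_k|u_k)$. They may lie in any measurable space, since countably many distributions always have densities relative to a common measure. The task is to recover $S$ from $A$ and $Y=(y_1,\dots,y_N)$.

Whittle's main result, his Theorem 2, is that the capacity equals the mutual information between $u_k$ and $y_k$. The same problem arises in screening experiments and group testing, where results of this type go back to Malyutov (1978) [see also Atia and Saligrama (2012) and Aldridge, Johnson and Scarlett (2019), Section 4.6].

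The difficulty is that patterns overlap. A rival to $S$ may have only $r$ false members, and so profit from $s-r$ true ones. Whittle introduces a conditional information $\gamma_r$ for each $r$, bounds each kind of error separately, and obtains the rate $\min_r(s\gamma_r/r)$. He then proves that $\gamma_r$ is concave, so that the minimum falls at $r=s$.

The threshold arguments of Scarlett and Cevher (2017) streamline the first step, but keep a statistic for every overlap. The closest work to ours in aim is that of Effros, Kostina and Yavas (2018), who need only one threshold for a symmetric multiple-access channel. Their analysis still uses the conditional informations and the comparison of $\gamma_r/r$ with $\gamma_s/s$ (their Lemma 2).

We dispense with both. The law of large numbers, applied to one kind of score, shows that the true pattern is accepted. A single use of Markov's inequality then deals with every rival, and the binomial theorem adds up the bounds.

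The ingredients have antecedents. Splitting information by the chain rule, and time-sharing between the possible orders, is standard for multiple-access channels [Cover and Thomas (2006), Chapter 15]. There each order calls for its own allocation of rates to the senders, whereas here all words come from one list. Dividing a joint gain according to a random order of arrival is due to Shapley (1953); see Madiman (2008) for cooperative games in information theory. Scores for individual words are familiar in fingerprinting and group testing [e.g., Laarhoven (2014)]. What we have not met elsewhere is the present test, which leaves the code alone and reshuffles the order at every letter, and its analysis in Lemma 2. For the converse we use the standard argument associated with Wolfowitz (1957) and Verdú and Han (1994), and give it in full.

**2. Error and capacity.** Let $P_e$ be the probability that $S$ is not recovered exactly, averaged over the network, the pattern and the outputs. *Efficient inference* means maximum likelihood. This minimises $P_e$ among all rules, randomised or not, so any rule may be used to bound its error from above.

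A sequence of systems has *rate* $R$ if $N^{-1}\log\binom Ms\to R$ as $N\to\infty$, and is *reliable* if $P_e\to0$. For fixed $s$ and $\theta$, the *capacity* $C_s^E(\theta)$ is the supremum of the rates which are reliable under efficient inference.

Let $(x_1,\dots,x_s,y)$ describe a typical sensory node. That is, the $x_i$ are independent letters, their sum $u$ is binomial with parameters $s$ and $\theta$, and $y$ has conditional density $p(y|u)$. Write $p(y)$ for the marginal density of $y$. We are to prove that the capacity is

$$C=E\log\frac{p(y|u)}{p(y)}.\tag{1}$$

When the entropies $H$ are finite, this is Whittle's expression $H[Ep(\cdot|u)]-EH[p(\cdot|u)]$. If $\theta$ is 0 or 1, then $Y$ says nothing about $S$, and both $C$ and the capacity vanish. We therefore suppose that $0<\theta<1$.

**3. The test under single excitation.** The classical case $s=1$ shows what to aim for [Shannon (1957)]. Give node $j$ the score

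$$\Lambda_j=\prod_k\frac{p(y_k|a_{jk})}{p(y_k)}.$$

The score of the excited node grows at exponential rate $C$. Any other word is independent of $Y$, so its score has mean 1 and reaches a threshold $t$ with probability at most $1/t$. The choice $t=NM$ is thus reliable at every rate below $C$.

By Bayes' rule, each factor of $\Lambda_j$ is the posterior probability of a letter divided by its prior probability, both computed as if $j$ were excited. A node scores well when its letters can be predicted from the outputs.

When $s>1$ we shall let the members of a pattern take turns, the prediction of each letter using the letters already disclosed. A fixed order would be unfair. For example, if $\theta=\frac12$ and $y$ is the parity of $u$, then only the last letter can be predicted at all. We therefore draw a fresh order at every sensory node.

**4. The test under $s$-fold excitation.** For the typical node of Section 2, define

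$$g_i=g_i(x_1,\dots,x_i,y)=\frac{P(x_i|x_1,\dots,x_{i-1},y)}{P(x_i)},\qquad i=1,\dots,s,$$

with $g_i=1$ if the conditioning values are impossible. Then

$$\sum_{x_i}P(x_i)\,g_i=1\qquad\text{for all }x_1,\dots,x_{i-1},y,\tag{2}$$

and, almost surely,

$$g_1g_2\cdots g_s=\frac{P(x_1,\dots,x_s|y)}{P(x_1,\dots,x_s)}=\frac{p(y|u)}{p(y)}.\tag{3}$$

Each $\log g_i$ is integrable, because a binary variable has finite entropy and finite conditional entropy.

For each pattern $T$ and each $k$, list the members of $T$ in a uniformly random order $j_1,\dots,j_s$, independently of everything else. Credit member $j_i$ with the factor

$$g_i(a_{j_1k},\dots,a_{j_ik},y_k).$$

The *score* $\Lambda_j(T)$ of a member $j$ is the product of its $N$ factors. Say that $T$ *passes* if every member scores at least $t$, where $t>0$. The rule is to choose a pattern which passes, if there is one. In the two lemmas we condition on the value of $S$.

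LEMMA 1. *For $j\in S$, the variable $\log\Lambda_j(S)$ is a sum of $N$ iid terms with mean $C/s$.*

PROOF. Different sensory nodes contribute independently. In whatever order the letters of $S$ are listed, they and $y_k$ are distributed as $(x_1,\dots,x_s,y)$, because the output depends only on their sum. Member $j$ takes each place with probability $1/s$. Its mean term is thus $s^{-1}\sum_iE\log g_i$, which is $C/s$ by (3). □

LEMMA 2. *The probability that some pattern other than $S$ passes is at most $(1+M/t)^s-1$.*

PROOF. Let $T$ have $r\ge1$ false members, that is, members outside $S$. Condition on $Y$, the words of $S$ and the orders. The letters of the false members are still independent, with their prior distribution.

Multiply together the factors credited to the false members at node $k$, and average over their letters one at a time, beginning with the last listed. A member's factor does not involve the letters listed after it, so by (2) each averaging simply removes one factor. Doing this for every $k$ gives

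$$E\prod_{j\in T\setminus S}\Lambda_j(T)=1.$$

If $T$ passes, this product is at least $t^r$. By Markov's inequality, that has probability at most $t^{-r}$. There are at most $\binom srM^r$ such patterns, and

$$\sum_{r=1}^s\binom sr(M/t)^r=(1+M/t)^s-1.\qquad\square$$

THEOREM 1. *Fix $s$, $\theta$ and the output distributions. At any rate $R<C$, efficient inference gives $P_e\to0$. At any rate $R>C$, every rule gives $P_e\to1$. Hence $C_s^E(\theta)=C$.*

PROOF. Let $R<C$ and take $t=NM$, so that $N^{-1}\log t\to R/s<C/s$. By Lemma 1 and the law of large numbers, $S$ passes with probability tending to 1. By Lemma 2, the probability that another pattern passes is at most $(1+1/N)^s-1$, which tends to 0.

Now let $C<c<R$, and put $Q(Y)=\prod_kp(y_k)$. By (1) and the law of large numbers, the event

$$\prod_kp(y_k|u_k)\le e^{Nc}Q(Y)\tag{4}$$

has probability tending to 1. Take any rule, condition on $A$ and on any randomisation in the rule, and let $G_T$ be the set of $Y$ for which it chooses $T$. These sets are disjoint, and $Q$ is a probability density. The probability that (4) holds and the choice is correct is therefore at most

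$$\binom Ms^{-1}\sum_Te^{Nc}\int_{G_T}Q\;\le\;e^{Nc}\binom Ms^{-1}\to0.\qquad\square$$

This completes the proof of Whittle's theorem. Note that the means $E\log g_i$ were never compared with one another. Only their sum was used.

**5. Economy in processing nodes.** For fixed $s$, a positive rate requires $M$ to be exponential in $N$. Whittle therefore considers letting $s$ grow, with $\theta=\lambda/s$ for a fixed $\lambda>0$. Write $C_s$ for the resulting value of (1), and $C_\infty$ for its value when $u$ is Poisson with mean $\lambda$. He remarks that his method suggests that $C_\infty$ can be attained with $s$ of order $N^{1/3}$, and so with $\log M$ of order $N^{2/3}$.

Lemmas 1 and 2 hold for all $s$, $M$ and $N$, so we can go further merely by replacing the law of large numbers with an exponential bound. Let $Z$ be one of the terms in Lemma 1, and put $b=\lambda+2\sqrt\lambda$.

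LEMMA 3. *If $\theta=\lambda/s<1$, then $E(e^{Z/2}+e^{-Z/2}-2)\le b/s$.*

PROOF. Fix $i$ and let $\pi=P(x_i=1|x_1,\dots,x_{i-1},y)$, so that $E\pi=\theta$. By symmetry, $\pi$ is also the conditional mean of the average of the $n=s-i+1$ letters $x_i,\dots,x_s$. Jensen's inequality thus gives $E\pi^2\le\theta^2+\theta/n$. By the Cauchy–Schwarz inequality,

$$Eg_i^{-1/2}=E\Bigl[\sqrt{(1-\pi)\phi}+\sqrt{\pi\theta}\Bigr]\le1.$$

The same inequality gives $E\pi^{3/2}\le(\theta E\pi^2)^{1/2}$, while $E(1-\pi)^{3/2}\le\phi$. Hence

$$Eg_i^{1/2}=\frac{E(1-\pi)^{3/2}}{\sqrt\phi}+\frac{E\pi^{3/2}}{\sqrt\theta}\le1+\theta+\sqrt{\theta/n}.$$

Add the two bounds and average over $i$, using $\sum_{n\le s}n^{-1/2}\le2\sqrt s$. □

THEOREM 2. *Fix $\lambda>0$ and the output distributions $p(\cdot|u)$, $u=0,1,\dots$, and let $\theta=\lambda/s<1$. If $0<\varepsilon\le4b$ and $s\log M\le N(C_s-2\varepsilon)$, then under efficient inference*

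$$P_e\le3s\,e^{-\kappa N/s},\qquad\text{where }\kappa=\frac{\varepsilon^2}{16b}.\tag{5}$$

*Consequently, every rate $R$ with $0<R<C_\infty$ can be attained reliably with $s$ of order $N/\log N$ and $M$ bounded by a power of $N$. The power depends on $R$, $\lambda$ and the output distributions.*

PROOF. Put $\rho=\varepsilon/(8b)\le\frac12$. For real $z$,

$$e^{-\rho z}-1+\rho z\le e^{\rho z}+e^{-\rho z}-2\le4\rho^2(e^{z/2}+e^{-z/2}-2),$$

the second inequality following by comparison of power series. Lemmas 1 and 3 then give

$$Ee^{-\rho Z}\le\exp[(4\rho^2b-\rho C_s)/s].$$

Take $t=\exp[N(C_s-\varepsilon)/s]$. For $j\in S$, Markov's inequality yields

$$P(\Lambda_j(S)<t)\le t^\rho(Ee^{-\rho Z})^N\le e^{-\kappa N/s}.$$

Also $M/t\le e^{-\varepsilon N/s}\le e^{-\kappa N/s}$, since $\kappa\le\varepsilon/4$. With $\delta=se^{-\kappa N/s}$, Lemma 2 now gives $P_e\le\delta+e^\delta-1$. This is at most $3\delta$ if $\delta\le1$, and otherwise (5) is trivial.

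For the last assertion, recall that the mutual information of two variables is the supremum of its values over finite quantisations of each [Pinsker (1964)]. Each such value is continuous, in total variation, in the law of $u$, and the binomial law converges in total variation to the Poisson law. Hence $\liminf C_s\ge C_\infty$. Choose $\varepsilon\in(0,4b]$ with $R+3\varepsilon<C_\infty$, and set

$$s=\lfloor\kappa N/\log N\rfloor,\qquad M=\lfloor N^{1+R/\kappa}\rfloor.$$

For large $N$ we have $s\log M\le N(R+\kappa)\le N(C_s-2\varepsilon)$, so (5) gives $P_e\le3s/N\to0$. The rate is $R$, because $\log\binom Ms=s\log(M/s)+O(s)\sim RN$. □

For Boolean group tests, with or without symmetric noise, results of this kind were obtained by Scarlett and Cevher (2017). Theorem 2 allows arbitrary output distributions, but makes no attempt at the best power of $N$. Its economy is in the number of nodes only, since the test as described still searches through all patterns.
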